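# A POWER SAVING IN THE APPROXIMATION RATIO FOR INTERSECTIONS OF $k$ MATROIDS

Claude

*Autonomous unpublished manuscript*

For an intersection of $k$ matroids with nonnegative weights, the greedy heuristic has approximation ratio $k$. The best ratio known for a polynomial algorithm is $k/4+O(k/\log k)$, and the constant $1/4$ is optimal. We lower the error term by a power of $k$. The main theorem gives, for every sufficiently large fixed $k$, a randomized algorithm with ratio $k/4+O(k^{1-1/640})$. It uses an independence oracle for each matroid, runs in expected polynomial time and succeeds with probability at least $2/3$. The result holds for $k$-matchoids as well.

## 1. Introduction

Optimization over three or more matroids is NP-hard, so one asks how close to the optimum a polynomial algorithm can come.

Let $(E^i,\mathcal F^i)$, $i\in I$, be matroids given by independence oracles, and let $E=\bigcup_i E^i$. Suppose that no element lies in more than $k$ of the sets $E^i$, and put
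$$\mathcal F=\{F\subseteq E: F\cap E^i\in\mathcal F^i\text{ for all } i\}.$$
The independence system $(E,\mathcal F)$ is a *$k$-matchoid*. An intersection of $k$ matroids is the case $E^i=E$. For nonnegative rational weights $c_e$ we consider the problem
$$\max\{c(F):F\in\mathcal F\}.\tag{1}$$
Let $F_0$ be an optimal solution. A solution $F$ has *ratio* $\alpha$ if $c(F_0)\le\alpha\, c(F)$.

The greedy heuristic scans the elements by decreasing weight and keeps those which preserve independence. The main theorem of Korte and Hausmann [9] gives it ratio $k$ on an intersection of $k$ matroids; see also Jenkyns [8]. Lee, Sviridenko and Vondrák obtained $k-1+\varepsilon$ [12], and $k/2+\varepsilon$ for unit weights [13]. For general weights the coefficient of $k$ was lowered to $1/(2\ln2)$ in [14], to $\ln 2$ in [2] and to $1/2$ in [15].

The best result to date is due to Hajiaghayi and Mittal [6]. They obtain $k/4+O(k/\log k)$ for $k$-matchoids and prove that $1/4$ is best possible. Their smaller error term $O(\sqrt k)$ applies to unweighted set packing. For matroid intersection their bound is $O(k/\log k)$ even with unit weights. We prove the ratio
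$$k/4+O(k^{1-1/640})$$
for arbitrary weights. The algorithm preselects a set $S\subseteq E$ and applies the greedy heuristic to $S$.

Much of the framework comes from [6]: a penalized quadratic potential, coordinate ascent alternating with small commitments, the graph of parallel elements, round-or-cut, and the contraction of the dependent part of a denser random sample. Small packings inside a single neighbourhood were used by Taziki and Zenklusen [16] and by Hu et al. [7], and our constraints (11) are those of [7]. Square roots of weights enter as in the weighted Motzkin–Straus theorem [3]. The count that produces the constant $1/4$ goes back to Goodman [4].

A power saving requires a relative loss $O(\varepsilon)$ with all parameters polynomial in $1/\varepsilon$. The set packing analyses in [6, 7] use weight blocks whose range is exponential in $1/\varepsilon$, and the size bound for the commitments in [6] is exponential too. Our contribution is an analysis without such quantities. A heavy-tailed choice of scale keeps the commitments small (Lemma 2.2). Clocks whose speeds depend on the weights replace the blocks (Theorem 2.3). A thinning estimate bounds the circuits that the graph misses (Lemmas 3.1 and 3.2).

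Section 2 treats preselection for a special independence system, the stable sets of a graph. Section 3 passes to matroids, proves the main theorem and comments on its sharpness.

Throughout, $1/\varepsilon\ge100$ is an integer, $x(A)=\sum_{e\in A}x_e$, and constants in $O(\cdot)$ are absolute. Random real numbers are used only through counts and comparisons, which random bits simulate with exponentially small error.

## 2. Preselection for the stable set problem

Consider a graph on a finite set $V$ with weights $c_e=a_e^2$, where $a_e>0$ is rational. Write $e\sim f$ if $e$ and $f$ are equal or adjacent. Put $N(e)=\{f:f\sim e\}$ and $N(T)=\bigcup_{e\in T}N(e)$.

We are given a rational vector $\mu\ge0$, a number $m\ge\varepsilon^{-25}$ and, for each $v$, a random stable set $Q_v\subseteq N(v)$ such that
$$\mu(N(v))\le1,\qquad \Pr[o\in Q_v]=m\mu_o\quad(o\in N(v)).\tag{2}$$

We work with vectors $z\ge0$ which vanish wherever $\mu$ does. Sums involving $z$ run over its support. Define
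$$d_e=z(N(e)),\qquad \sigma_e=\varepsilon a_e\Big(\frac{z_e}{a_e\mu_e}\Big)^{1/7},\qquad b_e=d_e+\sigma_e,$$
$$\Phi(z)=\sum_e z_e\big(2a_e-d_e-\tfrac74\sigma_e\big).$$
Then $\partial\Phi/\partial z_e=2(a_e-b_e)$. Call $z$ *balanced* if $|a_e-b_e|\le\varepsilon a_e$ on its support. Put $\rho_e=(a_e-d_e)/4+2\varepsilon a_e$. On the support of a balanced vector,
$$z_e\le(1+\varepsilon)^7\varepsilon^{-7}a_e\mu_e,\quad 0\le\rho_e\le\tfrac14\sigma_e+\tfrac94\varepsilon a_e,\quad \rho_e+d_e\le2a_e,\quad\rho_e+2d_e\le3a_e.\tag{3}$$

Setting a balanced $z$ to zero on a set $B$ lowers $\Phi$ by
$$\sum_{e\in B}z_e\big(2a_e-2d_e-\tfrac74\sigma_e+z(N(e)\cap B)\big)\le\sum_{e\in B}z_e\big(\rho_e+z(N(e)\cap B)\big)=:\operatorname{cost}(B).$$
With $\gamma=\frac14+11\varepsilon$, define
$$\operatorname{val}(T)=\gamma c(T)-\operatorname{cost}(N(T)),\qquad \operatorname{gain}(Q)=\max\{\operatorname{val}(T):T\subseteq Q\cap\operatorname{supp}z\}.$$
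The choice $T=\emptyset$ shows that $\operatorname{gain}(Q)\ge0$. To estimate the gain we use a random scale.

**Lemma 2.1.** *Let $\theta$ be the minimum of $\theta_0=16\ln(1/\varepsilon)$ and an exponential variable of mean $16$. Put $\ell=\varepsilon^{-1}\exp\theta$, so that $\varepsilon^{-1}\le\ell\le\varepsilon^{-17}$. For a constant $\lambda_0>0$, let $\lambda=\ell\lambda_0$ and $p=1-\exp(-\lambda)$. Then*
$$\mathbb E[p^2/\lambda]\le\varepsilon+\tfrac18\mathbb E[p].$$

**Proof.** Regard $G=\lambda/(2+\lambda)$ as a function of $\theta$. The inequalities $\exp\lambda\ge1+\lambda$ and $\tanh(\lambda/2)\le\lambda/2$ give $G\le p\le2G$. Hence $p^2/\lambda\le4\lambda/(2+\lambda)^2=2G'$.

The event $\theta=\theta_0$ has probability $\varepsilon$, and $p^2/\lambda\le1$. The remaining values of $\theta$ contribute at most
$$\tfrac18\int_0^{\theta_0}G'(\theta)\exp(-\theta/16)\,d\theta=\tfrac18\big(\mathbb E[G]-G(0)\big)\le\tfrac18\mathbb E[p].\qquad\square$$

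**Lemma 2.2.** *Let $z$ be balanced and $W=\sum_e z_ea_e^2$. Then*
$$\sum_v z_v\big(\mathbb E\operatorname{gain}(Q_v)+\operatorname{gain}(\{v\})\big)\ge2\varepsilon W.$$

**Proof.** Draw $\ell$ as in Lemma 2.1, independently of $Q_v$. Form $T_v$ by taking each $o\in Q_v\cap\operatorname{supp}z$ independently with probability $1-\exp(-\pi_o)$, where
$$\pi_o=\frac{\ell z_o}{b_o m\mu_o}\le2\varepsilon$$
by (3). Since gains are nonnegative, the sum in the lemma is at least
$$\sum_v z_v\,\mathbb E\Big[\frac{\operatorname{val}(T_v)}{\ell}\Big]+\sum_o\frac{z_o\sigma_o}{b_o}\operatorname{val}(\{o\}).\tag{4}$$
By (2) and $1-\exp(-\pi_o)\ge(1-\varepsilon)\pi_o$, the weight terms in (4) add up to at least
$$\gamma(1-\varepsilon)\sum_o a_o^2z_o\frac{d_o+\sigma_o}{b_o}\ge(\tfrac14+10\varepsilon)W.$$
It remains to bound the cost terms by $(\frac14+8\varepsilon)W$.

Fix $v$ and put $B=N(T_v)\setminus N(v)$. Then
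$$\operatorname{cost}(N(T_v))\le\sum_{e\in N(v)}z_e(\rho_e+2d_e)+\operatorname{cost}(B).$$
Over all $v$, the first sum contributes at most $3\varepsilon\sum_e z_ea_ed_e\le4\varepsilon W$ to the costs in (4).

To estimate $\operatorname{cost}(B)$, condition on $Q_v$ and $\ell$. For $e,f\notin N(v)$ put
$$\lambda_e=\pi(Q_v\cap N(e)),\qquad\lambda_{ef}=\pi(Q_v\cap N(e)\cap N(f)),\qquad p_e=1-\exp(-\lambda_e).$$
Then $\Pr[e\in B]=p_e\le\lambda_e$, and
$$\Pr[e,f\in B]=p_ep_f+\exp(-\lambda_e-\lambda_f)(\exp\lambda_{ef}-1)\le\tfrac12(p_e^2+p_f^2)+(1-p_e)\lambda_{ef}.$$
Write $\delta_{oe}=z(N(o)\cap N(e))$. The conditional expectation of $\operatorname{cost}(B)$ is therefore at most
$$\sum_{o\in Q_v}\ \sum_{e\in N(o)\setminus N(v)}\pi_oz_e\Big(\rho_e+(1-p_e)\delta_{oe}+d_e\frac{p_e^2}{\lambda_e}\Big).$$

Divide by $\ell$. As $\pi_o/\ell$ does not depend on $\ell$, Lemma 2.1 lets us replace $p_e^2/\lambda_e$ by $\varepsilon+p_e/8$ in the expectation. Now average over $Q_v$, multiply by $z_v$ and sum over $v$. Add the singleton terms of (4), using $\operatorname{cost}(N(o))=\sum_{e\sim o}z_e(\rho_e+\delta_{oe})$.

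For an ordered pair $o\sim e$, the vertices $v$ and the singleton have total weight
$$z(N(o)\setminus N(e))+\sigma_o=b_o-\delta_{oe}.$$
Recalling that $p_e$ depends on $v$, put
$$\eta_{oe}=\frac1{b_o}\sum_{v\in N(o)\setminus N(e)}z_v\,\mathbb E[p_e\mid o\in Q_v]\in[0,1].$$
The remaining costs in (4) are thus at most
$$\sum_{o\sim e}z_oz_e(\rho_e+\varepsilon d_e+K_{oe}),\qquad K_{oe}=(1-\eta_{oe})\delta_{oe}-\frac{\delta_{oe}^2}{b_o}+\frac{\eta_{oe}b_e}{8}.\tag{5}$$

We combine the two orders of each pair. With $\delta=\delta_{oe}$, $b=b_o+b_e$ and $\eta=\eta_{oe}+\eta_{eo}\in[0,2]$,
$$K_{oe}+K_{eo}\le(2-\eta)\delta-\frac{4\delta^2}{b}+\frac{\eta b}{8}\le\frac{(2-\eta)^2+2\eta}{16}\,b\le\frac b4.$$
So (5) is at most $\sum_e z_ed_e(\rho_e+\varepsilon d_e+b_e/4)$. By (3) and $d_e(\sigma_e+b_e)=b_e^2-\sigma_e^2$, this is at most $(\frac14+4\varepsilon)W$. $\square$

Now let $\kappa_v\ge\varepsilon^{-10}\mu_v$. Each $v$ produces a Poisson number of independent copies of $Q_v$ and a Poisson number of copies of $\{v\}$. Both numbers have mean $\kappa_v$, and all choices are independent. We call these sets the *offers with centre $v$*.

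**Theorem 2.3.** *Assume (2) and put $\omega=\sum_{e\in V}c_e\mu_e$. A randomized algorithm selects from the union of the offers a stable set $S$ with*
$$\mathbb E\,c(S)\ge4(1-47\varepsilon)\,\omega,$$
*the expectation including the choice of the offers. If offers have at most $L$ elements, its time is polynomial in the size of the data and the offers, in $1/\varepsilon$ and in $2^L$.*

**Proof.** We may assume $\omega>0$. Start with $S=\emptyset$. Put $z_e=a_e\mu_e$ if $c_e\mu_e\ge\varepsilon\omega/|V|$, and $z_e=0$ otherwise. From (2) and $2a_ea_f\le c_e+c_f$ we get
$$\Phi(z)\ge(1-\tfrac74\varepsilon)(1-\varepsilon)\omega.$$

To *balance* $z$, repeatedly take an $e$ in its support with $|a_e-b_e|>\varepsilon a_e$, and move $z_e$ by $\varepsilon^7a_e\mu_e$ in the direction of $a_e-b_e$. Coordinates remain nonnegative multiples of their step lengths, and zero coordinates remain zero. During a step, $b_e$ changes by at most $(\varepsilon^7+\varepsilon^2)a_e$. Hence $\Phi$ rises by at least $\varepsilon^8c_e\mu_e\ge\varepsilon^9\omega/|V|$.

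A term of $\Phi$ is positive only if $\sigma_e<8a_e/7$, so always $\Phi\le6\varepsilon^{-7}\omega$. Moreover $\Phi\ge0$ initially, and also after coordinates of a balanced vector have been set to zero. Thus each balancing below takes at most $6|V|\varepsilon^{-16}$ steps.

Give $v$ the deadline $1/(\varepsilon^2a_v)$ and an independent exponential lifetime of rate $\varepsilon a_v$. Each offer with centre $v$ arrives at an independent uniform time between $0$ and this deadline. Balance $z$ at the start and after each of the following events.

(i) When an offer $Q$ arrives, find a set $T$ attaining $\operatorname{gain}(Q)$, add it to $S$, and set $z$ to zero on $N(T)$.

(ii) When $v$ reaches its deadline or the end of its lifetime, set $z_v=0$.

The set $S$ remains stable, and finally $z=0$.

Consider $\Psi=\gamma c(S)+\Phi(z)$. An offer $Q$ raises $\Psi$ by at least $\operatorname{gain}(Q)$. By (3), an event (ii) lowers it by at most $2a_vz_v$. While $z_v>0$, each of the two kinds of offers with centre $v$ arrives at rate at least $\varepsilon^{-8}a_v\mu_v\ge z_v$, independently of the past.

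By Lemma 2.2, offers therefore raise $\Psi$ at expected rate at least $2\varepsilon W$. Lifetimes lower it at expected rate at most $\sum_v\varepsilon a_v\cdot2a_vz_v=2\varepsilon W$. Integrating over the finite time horizon, their joint expected contribution is nonnegative.

The lifetime of $v$ exceeds its deadline with probability $\exp(-1/\varepsilon)$. By (3), the expected loss at deadlines is at most $4\varepsilon^{-7}\exp(-1/\varepsilon)\omega\le\varepsilon\omega/4$. Altogether $\gamma\,\mathbb E\,c(S)\ge(1-3\varepsilon)\omega$, which gives the assertion. $\square$

## 3. Preselection for an arbitrary intersection of matroids

A graph records only conflicts between two elements. We first show, for a single matroid, that after thinning and a small contraction almost all conflicts are of this kind.

Write $r$ for rank and $\operatorname{sp}$ for span, and put
$$\operatorname{nul}(P\mid A)=|P|+r(A)-r(A\cup P).$$
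This quantity is nondecreasing in both $P$ and $A$. To *thin* a set is to keep each element independently with probability $u\le\frac12$. Let $L$ be an integer with $m:=uL\ge4$.

**Lemma 3.1.** *Let $P$ and $Y$ be disjoint independent sets, with $|P|\le L$ and $j=\operatorname{nul}(P\mid Y)$. Thin both. The expected number of elements of $P$ which lie in a fully kept circuit of size at least three is at most $3m^2u^3j$.*

**Proof.** A circuit with exactly one element $y\in Y$ is the unique circuit in $P\cup\{y\}$. At most $j$ elements of $Y$ lie in $\operatorname{sp}P$, so there are at most $j$ such circuits. One with $g\ge2$ elements in $P$ contributes $gu^{g+1}\le2u^3$.

For the other circuits, condition on the kept part $Q$ of $P$ and put $j'=\operatorname{nul}(Q\mid Y)$. Extend $Q$ to a basis of $Q\cup Y$. Its complement $Y_0\subseteq Y$ has $j'$ elements and meets every circuit in $Q\cup Y$.

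For each $y\in Y_0$ there is a set $Y_y\subseteq Y\setminus\{y\}$ of size at most $j'$ which meets every circuit containing $y$ and a second element of $Y$. If $Q\cup\{y\}$ is independent, take the complement of a basis containing it. Otherwise the fundamental circuit of $y$ lies in $Q\cup\{y\}$, and $Y_0\setminus\{y\}$ will do. Hence a circuit with at least two elements in $Y$ is kept with probability at most $(uj')^2$.

Choose $P_0\subseteq P$ of size $j$ with $(P\setminus P_0)\cup Y$ independent. Then $j'\le|Q\cap P_0|$, so these circuits contribute at most
$$u^2\,\mathbb E\big[|Q|^2\,|Q\cap P_0|\big]\le u^3j(1+3m+m^2)\le2m^2u^3j.$$
Adding the two contributions proves the lemma. $\square$

Let $U$ be the ground set, and let $x\ge0$ satisfy $x(A)\le r(A)$ for all $A\subseteq U$. For $Z\subseteq U$, the *class* of $e$ is
$$[e]_Z=\operatorname{sp}(Z\cup\{e\})\setminus\operatorname{sp}Z.$$
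Call $e$ *sound for $Z$* if $e\notin\operatorname{sp}Z$ and $x([e]_Z)\le1+\varepsilon$.

If $j$ classes have mass above $1+\varepsilon$, the unsound elements have rank at most $|Z|+j$ and mass at least $(1+\varepsilon)j$. Thus $j\le|Z|/\varepsilon$, and
$$x(\{e:e\text{ is unsound for }Z\})\le2|Z|/\varepsilon.\tag{6}$$
Put $\Gamma(Z)=\sum_e x_eg_e$, where $g_e=x([e]_Z)$ for sound $e$ and $g_e=2$ otherwise. Each $g_e$ is nondecreasing in $Z$, and $0\le\Gamma(Z)\le2x(U)$.

Let $\nu$ be a finite measure on the subsets of $U$ of size at most $L$. Suppose that, for some $s\le1$,
$$\sum_{P\ni e}\nu(P)\le s\,x_e\qquad(e\in U).\tag{7}$$
A *sample* $\mathcal R$ contains each $P$ an independent Poisson number of times, with mean $\nu(P)$. We use the Mecke formula [11, Theorem 4.1]: for $\varphi\ge0$,
$$\mathbb E\sum_{P\in\mathcal R}\varphi(P,\mathcal R-P)=\sum_P\nu(P)\,\mathbb E\,\varphi(P,\mathcal R).$$
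It also holds when each member carries an independent thinning.

Regard repeated occurrences of an element in $\mathcal R$ as parallel copies. A member is *tangled* if it meets a circuit of the resulting multiset. Equivalently, $\operatorname{nul}(P\mid\bigcup(\mathcal R-P))>0$. Let $Z(\mathcal R)$ be the union of the tangled members.

Untangled members consist of coloops of the multiset. Their union is therefore independent after contraction of $Z(\mathcal R)$, and removing one of them from $\mathcal R$ does not change $Z(\mathcal R)$.

Call $\nu$ *reliable* if, with probability at least $1-s^2$, both $A=\bigcup\mathcal R$ and $A=Z(\mathcal R)$ satisfy
$$\sum_P\nu(P)\operatorname{nul}(P\mid A)\le s|A|.\tag{8}$$

**Lemma 3.2.** *Let $\nu$ satisfy (7) and be reliable. Then $\mathbb E|Z(\mathcal R)|\le2Ls^2x(U)$.*

*Further, fix $Z,H\subseteq U$, put $Z^+=Z\cup Z(\mathcal R)$ and $t=us$, and thin the members of $\mathcal R$ independently. Call $o$ exposed if it lies in a circuit $C$ of kept elements of $U$ such that $C\setminus\{o\}$ avoids $[o]_Z\setminus H$. The expected number of exposed elements is at most*
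$$\frac{2t}{\varepsilon}\mathbb E|Z^+|+\big(3mLs^3+3m^2ut^2\big)x(U)+t^2\big(\mathbb E\,\Gamma(Z^+)-\Gamma(Z)+2x(H)\big).$$

**Proof.** By (7), the left side of (8) never exceeds $s\,x(U)$, and $\mathbb E|\bigcup\mathcal R|\le s\,x(U)$. Reliability gives
$$\mathbb E\sum_P\nu(P)\operatorname{nul}\big(P\mid\textstyle\bigcup\mathcal R\big)\le2s^2x(U).\tag{9}$$
By the Mecke formula, this bounds the expected number of tangled members, which proves the first assertion. Using reliability again,
$$\mathbb E\sum_P\nu(P)\operatorname{nul}(P\mid Z(\mathcal R))\le3Ls^3x(U).$$

Count an exposed element $o$ through a member $P$ in which it is kept. By the Mecke formula we may sum over $P$ with weight $\nu(P)$, the other members forming an independent sample $\mathcal R$. There are four cases.

(a) *The element $o$ is unsound for $Z^+$.* By (6) and (7), this contributes at most $2t\,\mathbb E|Z^+|/\varepsilon$.

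(b) *We have $\operatorname{nul}(P\mid Z(\mathcal R))>0$.* On average at most $m$ elements of $P$ are kept, so this contributes at most $3mLs^3x(U)$.

If neither holds, contract $Z(\mathcal R)$. Both $P$ and the union $Y$ of the untangled members of $\mathcal R$ are then independent. The contracted matroid has a circuit $C'$ with $o\in C'\subseteq C\setminus Z(\mathcal R)$. It consists of kept elements of $P$ and $Y$, and it is not contained in $P$.

(c) *We have $|C'|\ge3$.* Apply Lemma 3.1, taking parallel copies if $P$ and $Y$ meet. Here $j=\operatorname{nul}(P\mid\bigcup\mathcal R)$. The calculation behind (9) gives the sharper bound $(s^2+s^3)x(U)$, so this case contributes at most
$$3m^2u^3(s^2+s^3)x(U).$$
The proof of Lemma 3.1 in fact gives the coefficient $3+3m+m^2\le2m^2$ in place of $3m^2$. If $s\le\frac12$, the contribution is therefore at most $3m^2ut^2x(U)$. If $s>\frac12$, the lemma is immediate: the expected number of all kept elements is at most $t\,x(U)\le3mLs^3x(U)$.

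(d) *We have $C'=\{o,f\}$.* Then $f$ is kept in an untangled member $P'$ of $\mathcal R$. Moreover $f\in[o]_{Z^+}$, and either $f\notin[o]_Z$ or $f\in H$. Since $Z(\mathcal R-P')=Z(\mathcal R)$, a second application of the Mecke formula bounds this case by
$$t^2\,\mathbb E\sum_{o\text{ sound for }Z^+}x_o\Big(x\big([o]_{Z^+}\setminus[o]_Z\big)+x\big([o]_{Z^+}\cap H\big)\Big).$$
The first part of the sum is at most $\Gamma(Z^+)-\Gamma(Z)$. The second is at most $2x(H)$, because sound classes have mass at most $2$. $\square$

We return to problem (1), with $n=|E|$ and $k\ge\varepsilon^{-640}$. Discard loops and elements of weight zero. Losing a factor $1-\varepsilon$, round the weights down to squares of rationals. Fix
$$u=\varepsilon^{121},\quad L=\varepsilon^{-146},\quad m=\varepsilon^{-25},\quad s=\frac{2\varepsilon^{-156}}k,\quad t=\frac{2\varepsilon^{-35}}k,\quad J=\varepsilon^{-71},\quad D=\lceil\log_2J\rceil.$$

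The *level* of $e$ is $h(e)=\lfloor\log_2c_e\rfloor$. For each integer $h$ put $E^i_h=\{e\in E^i:h(e)\ge h\}$. For given $i$, at most $n$ distinct nonempty sets occur. We apply the preceding notions to the restriction of matroid $i$ to $E^i_h$. The notation $\operatorname{nul}_i(P\mid A)$ refers to $P\cap E^i$.

Fix a rational $x\ge0$ whose restriction to each $E^i$ lies in the polytope of that matroid, and put $X=\sum_e c_ex_e$. Summing geometric series gives
$$\sum_{i,h}2^{h+1}x(E^i_h)\le4kX.$$

Consider a family $Z$ of sets $Z^i_h\subseteq E^i_h$ with $Z^i_h\subseteq Z^i_{h-1}$, where $Z^i_h$ depends only on $i$ and $E^i_h$. Put
$$\|Z\|=\sum_{i,h}2^{h+1}|Z^i_h|,\qquad\Gamma(Z)=\sum_{i,h}2^{h+1}\Gamma(Z^i_h)\le8kX.$$

Let $V$ consist of the elements $e$ which are sound for $Z^i_{h(e)}$ whenever $e\in E^i$. For $v\in V\cap E^i$, let $N^i(v)$ consist of those $f\in V\cap E^i$ for which

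- $|h(f)-h(v)|\le D$, and
- $f$ and $v$ lie in one class for $Z^i_h$, where $h=\min\{h(f),h(v)\}$.

The sets $N(v)=\bigcup_iN^i(v)$ are the closed neighbourhoods of a graph on $V$.

For a parameter $y\in\mathbb R^E$ we set up a linear system. Its unknowns are $\xi_e\ge0$ for $e\in V$, and $q_v(P)\ge0$ for $v\in V$ and stable sets $P\subseteq N(v)$ with $P\in\mathcal F$ and $|P|\le L$. The constraints are
$$\xi_e\le y_e\quad(e\in V),\qquad\sum_{e\in V}c_e(y_e-\xi_e)\le2^D\|Z\|,\tag{10}$$
$$\sum_Pq_v(P)=1,\qquad\sum_{P\ni o}q_v(P)=\frac Lk\,\xi_o\quad(v\in V,\ o\in N(v)),\tag{11}$$
$$\sum_vx_v\sum_Pq_v(P)\operatorname{nul}_i(P\mid A)\le(1+\varepsilon)L|A|\quad(i\in I,\ A\subseteq E^i).\tag{12}$$
Let $\mathcal P$ be the convex hull of the incidence vectors of $\mathcal F$.

**Lemma 3.3.** *We have $x(N(v))\le(1+\varepsilon)k$ for all $v\in V$. The system (10)–(12) is solvable for every $y\in\mathcal P$.*

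**Proof.** Let $f\in N^i(v)$ have the lowest level, say $h$. Then $h\le h(v)$, and $v$ lies in the class of $f$ for $Z^i_h$. Since the family $Z$ is nested, all of $N^i(v)$ lies in this class. As $f$ is sound, $x(N^i(v))\le1+\varepsilon$. This proves the first assertion.

By convexity we may assume that $y$ is the incidence vector of a set $O\in\mathcal F$. Order $O$ by decreasing weight. Discard $o$ if, in some matroid $i$, it is spanned by $Z^i_{h(o)-D}$ and its predecessors in $O\cap E^i$. Matroid $i$ discards at most $|Z^i_{h-D}|$ elements of level $h$. Let $O'$ consist of the remaining elements of $O\cap V$. Its incidence vector $\xi$ satisfies (10).

Suppose that $o,o'\in O'\cap N^i(v)$, with $o$ preceding $o'$. The levels of $o,o',v$ are all at least $h=h(o')-D$. Hence $Z^i_h\cup\{o\}$ spans $v$, and therefore $o'$, a contradiction. So $|O'\cap N^i(v)|\le1$. It follows that $O'$ is stable and $|O'\cap N(v)|\le k$.

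Put the elements of $O'\cap N(v)$ into distinct places among $k$ places, and choose $L$ places uniformly. The distribution $q_v$ of the chosen set satisfies (11).

Finally, given $A\subseteq E^i$, there is a set $C\subseteq O'$ with $|C|\le|A|$ and $\operatorname{nul}_i(O'\setminus C\mid A)=0$. Then $\operatorname{nul}_i(P\mid A)\le|P\cap C|$ for $P\subseteq O'$. The left side of (12) is at most $\frac Lk\sum_{o\in C}x(N(o))\le(1+\varepsilon)L|A|$. $\square$

Let $(\xi,q)$ satisfy (10) and (11) for $y=x$. Define
$$\nu=\frac{\varepsilon^{-10}}k\sum_{v\in V}x_v\big(q_v+u^{-1}\mathbf 1_v\big),$$
where $\mathbf 1_v$ is the unit mass at the set $\{v\}$. In a sample, each member remembers the summand from which it came. Since $u^{-1}=L/m$, Lemma 3.3 shows that (7) holds.

Intersecting the members of a sample with $E^i_h$ defines sets $Z^i_h(\mathcal R)$. They are nested, by the monotonicity of $\operatorname{nul}$. Denote their family by $Z(\mathcal R)$.

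A sample *passes* if, for all $i$ and $h$, inequality (8) holds with $\operatorname{nul}_i$ for both $A=E^i_h\cap\bigcup\mathcal R$ and $A=Z^i_h(\mathcal R)$. Call $(\xi,q)$ *good* if a sample passes with probability at least $1-s^2$. The measure induced on each $E^i_h$ is then reliable.

Thin a sample. Up to empty sets, this produces the offers of Section 2, with
$$\mu=\frac{\xi}{(1+\varepsilon)k},\qquad\kappa_v=\frac{\varepsilon^{-10}x_v}{k},$$
and with $(1+\varepsilon)m$ in the role of $m$. Let $S$ be the set selected by Theorem 2.3, and let $F\in\mathcal F$ be a greedy solution on $S$.

**Lemma 3.4.** *Let $(\xi,q)$ be good, and put $Z^+=Z\cup Z(\mathcal R)$ componentwise. Then $\mathbb E\|Z(\mathcal R)\|\le32\varepsilon^{182}X$, and*
$$k\,\mathbb E\,c(F)\ge(4-O(\varepsilon))X-O(\varepsilon^{-71})\,\mathbb E\|Z^+\|-\frac{4\varepsilon^{-70}}k\big(\mathbb E\,\Gamma(Z^+)-\Gamma(Z)\big).$$

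**Proof.** Lemma 3.2 gives $\mathbb E\|Z(\mathcal R)\|\le2Ls^2\cdot4kX=32\varepsilon^{-458}X/k$, which implies the first assertion.

By (6) and (10), $\sum_e c_e\xi_e\ge X-(2/\varepsilon+2^D)\|Z\|$. Theorem 2.3 yields
$$k\,\mathbb E\,c(S)\ge(4-O(\varepsilon))X-O(\varepsilon^{-71})\|Z\|.$$

Suppose that the greedy heuristic rejects an element $o\in S$ of level $h$. Then $o$ lies in a circuit $C\subseteq S\cap E^i_h$ of some matroid $i$. Since $S$ is stable, any other element of $C$ in the class of $o$ for $Z^i_h$ has level above $h+D$. Thus $o$ is exposed in $E^i_h$, with $H=E^i_{h+D+1}$.

Multiply the bound of Lemma 3.2 by $2^{h+1}$ and sum over $i$ and $h$. This gives
$$\mathbb E\,c(S\setminus F)\le\frac{2t}\varepsilon\mathbb E\|Z^+\|+4kX\big(3mLs^3+3m^2ut^2+2^{-D}t^2\big)+t^2\big(\mathbb E\,\Gamma(Z^+)-\Gamma(Z)\big).$$
By the choice of parameters,
$$mLs^3=\frac{8\varepsilon^{-639}}{k^3}\le\frac{8\varepsilon}{k^2},\qquad m^2ut^2=\frac{4\varepsilon}{k^2},\qquad2^{-D}t^2\le\frac{4\varepsilon}{k^2}.$$
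Subtracting proves the second assertion. $\square$

We can now prove the main theorem.

**Theorem 3.5.** *Let $1/\varepsilon\ge100$ be an integer and $k\ge\varepsilon^{-640}$. Consider problem (1) for a $k$-matchoid, in particular for an intersection of $k$ matroids, with an independence oracle for each matroid. A randomized algorithm returns a set $F\in\mathcal F$ which, with probability at least $2/3$, satisfies*
$$c(F)\ge\frac{4-O(\varepsilon)}{k}\,c(F_0).$$
*On inputs of length $N$, its expected time is $(kN)^{O(\varepsilon^{-146})}$.*

**Proof.** In this proof, "polynomial" means $(kN)^{O(L)}$. We may assume that $\varepsilon$ is below a suitable absolute constant.

*Finding a good solution.* Fix $x$ and $Z$, and start with the system (10), (11) for $y=x$. It has polynomially many unknowns, say $d$. Compute its solution of minimum Euclidean norm; convex quadratic programs are solvable in polynomial time [10]. Draw test samples, and accept the solution if they all pass.

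Otherwise (8) fails for some $i$ and $A$. Here $A\ne\emptyset$, since $\nu$ is supported on $\mathcal F$. As $x(\operatorname{sp}_iA)\le|A|$, the left side of (12) exceeds
$$(2L-u^{-1})|A|\ge(1+\varepsilon)L|A|+1.$$
Add this constraint (12) and repeat. Its coefficients are at most $L$, so the next solution is at distance at least $1/(L\sqrt d)$ from the present one. By the minimum norm property, the squared norm grows by at least $1/(L^2d)$. It never exceeds $2n$, so the number of repetitions is polynomial.

If the system becomes unsolvable, Farkas' lemma gives a linear inequality in $y$ which fails at $x$ and holds whenever the system is solvable. By Lemma 3.3 it is valid for $\mathcal P$. We call it a *cut*.

A solution which is not good survives each test with probability below $1-k^{-2}$. Hence polynomially many tests make the probability of accepting any such solution at most $1/(4J)$.

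*A trial at $x$.* Start with all $Z^i_h$ empty and perform $J$ rounds. In each round apply the above procedure, and stop if it gives a cut. Otherwise draw a fresh sample, compute the greedy solution $F_j$ as in Lemma 3.4, and replace $Z$ by $Z^+$.

Let $\mathcal A_j$ be the event that the first $j$ rounds accept good solutions. It is decided before the fresh sample of round $j$ is drawn. By Lemma 3.4, in round $j$,
$$\mathbb E\big[\|Z^+\|\,\mathbf 1_{\mathcal A_j}\big]\le32J\varepsilon^{182}X=32\varepsilon^{111}X.$$
The increments of $\Gamma$ are nonnegative and total at most $8kX$. Summing Lemma 3.4 over the rounds and using $\varepsilon^{-70}=\varepsilon J$, we obtain
$$k\sum_{j=1}^J\mathbb E\big[c(F_j)\mathbf 1_{\mathcal A_j}\big]\ge4X\sum_{j=1}^J\Pr[\mathcal A_j]-O(\varepsilon)JX.\tag{13}$$

Suppose that $X\ge\tau\ge c(F_0)/2$. If $\Pr[\mathcal A_J]<\frac12$, the trial finds a cut with probability at least $\frac14$. Otherwise (13) gives a $j$ with
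$$\mathbb E[c(F_j)\mid\mathcal A_j]\ge(4-O(\varepsilon))\tau/k.$$
Since $c(F_j)\le2\tau$, the value $c(F_j)$ is at least this bound minus $\varepsilon\tau/k$ with conditional probability at least $\varepsilon/(2k)$. In both cases, with probability at least $\varepsilon/(4k)$, the trial yields a cut or a solution of weight at least $(4-O(\varepsilon))\tau/k$.

*Finding $x$.* Try the values $\tau=(1-\varepsilon)^jc(E)$ for $1\le j\le\lceil\varepsilon^{-1}\ln n\rceil+2$. One of them satisfies
$$(1-\varepsilon)^2c(F_0)\le\tau\le(1-\varepsilon)c(F_0).$$
For this value, $\mathcal K=\{y\in\mathcal P:\sum_e c_ey_e\ge\tau\}$ contains a cube of side $\varepsilon/n$, based at $1-\varepsilon$ times the incidence vector of $F_0$.

Apply the central-cut ellipsoid method [5, Theorem 3.2.1]. It proposes rational points of polynomial length. If each is separated from $\mathcal K$, then after polynomially many steps it encloses $\mathcal K$ in an ellipsoid of volume below $(\varepsilon/n)^n$. We allow this number of steps for each $\tau$. For the value above, some proposed point must therefore remain unseparated.

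At a proposed point $x$, first check $x\ge0$, $\sum_e c_ex_e\ge\tau$ and the matroid polytope inequalities, which can be separated in polynomial time [1]. Return a violated inequality if there is one. Otherwise run independent trials at $x$. Return a cut if some trial finds one, and stop if none does.

With polynomially many trials per point, the probability that some point for the correct $\tau$ yields neither a cut nor a solution of the required weight is at most $\frac14$. The heaviest solution found in the whole computation proves the theorem. $\square$

**Corollary.** *For every sufficiently large fixed $k$, problem (1) has a randomized algorithm with expected polynomial running time which attains ratio $k/4+O(k^{1-1/640})$ with probability at least $2/3$.*

**Proof.** Take $1/\varepsilon=\lfloor k^{1/640}\rfloor$ in Theorem 3.5. $\square$

Two remarks describe the scope of the result.

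**Remark 3.6.** The leading term is sharp. By [6, Theorem 1.7], for every $\delta>0$ and all sufficiently large $k$, no randomized algorithm with polynomially many independence queries attains ratio $k/(4+\delta)$ with constant probability, even for unweighted intersections of $k$ matroids. The true order of the error term remains open.

**Remark 3.7.** The improvement is asymptotic in $k$. The exponent $1/640$ has not been optimized, and the theorem gives nothing new for small $k$. The running time in the corollary is $N^{O(k^{1/4})}$ for fixed $k$, whereas the algorithm of [6] is linear in the dynamic oracle model. Our proof does not cover matroid $k$-parity.
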